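# Island Growth with Size-Dependent Capture: Scaling Limits and Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-dependent capture rates destroy the moment closure on which the rigorous theory of thin-film rate equations rests. We study the Becker–Döring equations with monomer deposition, any critical cluster size $i$, and capture rates $a_j$ that vary regularly with any index $p<1$. Under an asymptotically constant flux and for $p<1/(i+1)$, every finite-mass solution converges to an explicit self-similar profile. This proves scaling laws predicted in 1991, which to our knowledge had been established only for constant rates. For larger $p$ the islands become monodisperse, and their number stays bounded exactly when $\sum_j a_j^{-(i+1)}<\infty$. We also determine the shape of the leading front. With a flux that grows like a power of time, self-similarity can fail. The proofs adapt Lian's analysis of causal optimal-transport attention, with the monomer density in the role of the row normalizer.

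## 1 Introduction

Atoms deposited on a surface diffuse, meet and form islands, which grow by capturing further atoms. The standard mean-field description is an infinite system of rate equations [12, 19]. A cluster of $j$ atoms captures monomers at a rate proportional to $a_j$, and clusters above a critical size $i$ never shrink. Capture along the perimeter gives $a_j\propto j^{1/3}$ for droplets and $a_j\propto j^{1/2}$ for compact flat islands.

In 1991, Blackman and Wilding [4] and Brilliantov and Krapivsky [5] derived a formal scaling theory for $a_j\propto j^p$. For $i=1$ it predicts a self-similar size distribution when $p<1/2$, and a change of regime at $p=1/2$. The convergence proofs known to us assume *point islands*, for which $a_j$ is constant [1, 6, 8, 9, 10].

Two difficulties arise when the rates vary. First, those proofs reduce the problem to a finite-dimensional system for the small clusters and the total number of islands. No such system is available for $a_j=j^p$ with $p\neq0$, $p<1$. Second, monomers create islands that later deplete the monomers. Delayed negative feedback of this kind can oscillate, so the existence of a similarity solution does not imply convergence to it.

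Our approach comes from a different subject. Lian [14] studies an attention operator in which each new row divides one unit of mass among the existing columns:
$$P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma}.$$
Here $M_{tj}$ is the mass that column $j$ has received so far. That analysis needs no moment closure. It expresses each column's mass through the normalizers $\lambda_t$ accumulated since the column appeared, and then treats the normalization as a closed equation for $\lambda_t$. We read columns as islands, rows as deposited material and $\lambda_t$ as the monomer density.

**Contributions.**

1. **Scaling limit.** For $p<1/(i+1)$, we find the exact asymptotics of the monomer and island densities (Theorem 5) and the pointwise limit of the size distribution (Theorem 6). The initial data need only have finite mass.
2. **Saturation.** For $p\ge1/(i+1)$, the rescaled size distribution concentrates at one point. A series criterion decides whether the island density stays bounded (Theorem 7).
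3. **The front.** In the scaling regime, the largest islands follow a Gaussian-smoothed power law. After saturation they form a Gaussian peak or a travelling wave, according to whether $\sum_ja_j^{-2}$ diverges (Theorem 8).
4. **Failure of scaling.** For $a_j=j^{2/3}$ and $i\ge36$, there are a flux $J(t)\sim Ct^\omega$ and a solution whose rescaled size distribution oscillates forever (Theorem 9).

**Scope.** All results concern the deterministic rate equations, without coalescence or spatial correlations. The scaling formulas are those expected from the formal theory. Our contribution in that regime is the proof that every solution obeys them.

## 2 Background: rate equations as a prefix normalization

**Rate equations.** Let $c_j(t)\ge0$ be the density of clusters of size $j$, and fix $i\ge1$. With $W_j=a_jc_1c_j-d_{j+1}c_{j+1}$, the equations are
$$
\dot c_1=J(t)-W_1-\sum_{j\ge1}W_j,\qquad \dot c_j=W_{j-1}-W_j\quad(j\ge2).\tag{1}
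$$
The detachment rates satisfy $d_j>0$ for $2\le j\le i$ and $d_j=0$ for $j>i$. Clusters of size $j>i$ are *islands*. For $i=1$, this is the addition model with a source.

A *solution* is a family of nonnegative continuous functions that satisfies (1) in integrated form, with $\sum_jjc_j$ bounded on compact time intervals. Solutions can be constructed by truncation as in [2]. Our results apply to every solution.

**Assumptions.** The rates $a_j>0$ satisfy
$$
a_{\lfloor vj\rfloor}/a_j\to v^p\quad(v>0)\quad\text{for some }p<1,\qquad \sup_j|a_{j+1}-a_j|<\infty .\tag{2}
$$
Negative $p$ and logarithmic corrections are allowed. The flux $J$ is positive and continuous. Except in Section 4 and Appendix C, $J(t)\to J_\infty\in(0,\infty)$.

**Moments.** Write
$$
N=\sum_{j>i}c_j,\qquad M=\sum_{j>i}jc_j,\qquad A=\sum_{j>i}a_jc_j,\qquad S=\sum_{j\le i}jc_j .
$$
For any sequence $g$ with bounded increments (Appendix B.1),
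$$
\frac d{dt}\sum_{j>i}g_jc_j=g_{i+1}W_i+c_1\sum_{j>i}(g_{j+1}-g_j)a_jc_j .\tag{3}
$$
Together with (1), this gives
$$
\dot N=W_i=a_ic_1c_i,\qquad \dot M=c_1A+(i+1)W_i,\qquad \dot S+\dot M=J.\tag{4}
$$

**The clock.** The time change $\tau=\int_0^tc_1$ is classical for these equations [5, 10]. It is strictly increasing because $J>0$ forces $c_1>0$ for $t>0$. We use the same letters for quantities regarded as functions of $\tau$. Dots denote derivatives in $t$. The nucleation rate per unit of clock is
$$n(\tau)=dN/d\tau=a_ic_i .$$

On this clock, islands grow as independent birth processes. Let $E_r$ be independent unit exponentials and put
$$
T_{l,j}=\sum_{r=l}^j\frac{E_r}{a_r},\qquad Y^l_u=\min\{j\ge l:T_{l,j}>u\},\qquad T_j=T_{i+1,j},\qquad Y=Y^{i+1}.
$$
The equations for $j>i$ are triangular and linear in clock time, so
$$
c_j(\tau)=\sum_{l=i+1}^jc_l(0)\Pr(Y^l_\tau=j)+\int_0^\tau\Pr(Y_{\tau-u}=j)\,n(u)\,du .\tag{5}
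$$
The mean and variance of $T_j$, and the *front size* $s$, are
$$
\ell_j=\sum_{r=i+1}^ja_r^{-1},\qquad \sigma_j^2=\sum_{r=i+1}^ja_r^{-2},\qquad s=s(\tau)=\min\{j>i:\ell_j\ge\tau\}.
$$
We also use the constants
$$
b=\frac1{1-p},\qquad \theta=\frac{ib}{i+1},\qquad Q_j=\prod_{r=2}^j\frac{a_{r-1}}{d_r}\quad(1\le j\le i),\qquad \nu=a_iQ_iJ_\infty^{\,i}.
$$
Note that $\theta<1$ if and only if $p<1/(i+1)$.

## 3 The size distribution under a constant flux

We first derive a closed equation for the monomers (Section 3.1). It yields a self-similar limit when $\theta<1$ (Section 3.2) and concentration otherwise (Section 3.3). Section 3.4 describes the front. The proofs are in Appendix B. Positive constants $C$ and $\kappa$ may depend on the solution and change between lines.

### 3.1 A closed equation for the monomers

Deposited mass cannot accumulate in small clusters, and the clock cannot advance without creating islands.

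**Lemma 1.** *The subcritical mass $S$ is bounded, $M\sim J_\infty t$, and $\tau\to\infty$. For all $t>0$,*
$$N(t)-N(0)\ge\kappa\,\tau(t)^{i+1}/\lceil t\rceil^{i}.$$

An island's size is governed by the clock time since its birth. The next lemma plays the part of the column-mass sandwich in [14].

**Lemma 2.** *Let $k(u)=\mathbb E\,a_{Y_u}$. Then $\mathbb EY_\tau\sim s$ and $k(\tau)\sim a_s\sim bs/\tau$, and*
$$
\begin{aligned}
A(\tau)&=(N(0)+o(1))\,k(\tau)+\int_0^\tau k(\tau-u)\,n(u)\,du,\\
M(\tau)&=(N(0)+o(1))\,s(\tau)+\int_0^\tau \mathbb EY_{\tau-u}\;n(u)\,du .
\end{aligned}\tag{6}
$$
*In particular, $M\le CsN$ and $A(\tau)\ge\kappa\,k(\tau)N(\tau/2)$ for large $\tau$.*

These bounds force $A$ to diverge. The monomer density then becomes the normalizer that divides the flux among the islands.

**Lemma 3.** *For large $\tau$, $A\ge\kappa s^{1/(i+1)}$. Moreover,*
$$
c_1A\to J_\infty,\qquad c_j\sim Q_jc_1^{\,j}\quad(j\le i),\qquad n\sim\nu A^{-i}.\tag{7}
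$$

The middle relation is Walton's [20], which formal treatments usually assume. Equations (6) and (7) form a closed asymptotic equation for $A$.

### 3.2 The scaling limit

In [14], a bound $x$ on the earlier normalizers gives a bound proportional to $x^\rho$ on the current one, with $\rho<1$. This contraction identifies the limit. Here the corresponding map is $x\mapsto x^{-i}$, which does not contract. We replace that step by a rigidity statement. For $\alpha,\beta>0$, let
$$
\mu_{\alpha,\beta}(x)=\frac{e^{-\alpha x}(1-e^{-x})^{\beta-1}}{B(\alpha,\beta)}\,\mathbf 1_{x>0},
$$
where $B$ is the beta function. This is a probability density.

**Lemma 4.** *Let $\alpha>0$ and $0<\beta\le2$. If $y:\mathbb R\to[\kappa,C]$ is continuous and $y=\mu_{\alpha,\beta}*y^{-i}$, then $y\equiv1$.*

We apply the lemma with $\beta=b$. The condition $\theta<1$ gives $b<1+1/i\le2$, so it covers the whole scaling regime.

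**Theorem 5 (Monomer and island densities).** *Let $p<1/(i+1)$, $\mathsf B=B(1-\theta,b)$ and $D=i+2-(i+1)p$. Every solution satisfies*
$$
A\sim(\nu b\,\mathsf B\,s)^{1/(i+1)},\qquad c_1\sim\frac{J_\infty}A,\qquad N\sim\frac{A}{(1-\theta)\,\mathsf B\,a_s},\qquad J_\infty t\sim\frac{i+1}{D}\,\frac{sA}{a_s}.
$$

If $a_j\sim aj^p$, these relations give
$$
s\sim C_1t^{(i+1)/D},\qquad c_1\sim C_2t^{-1/D},\qquad N\sim C_3t^{(1-(i+1)p)/D},
$$
with constants that do not depend on the initial data. For $i=1$ and $a_j\equiv1$, they recover the classical law $N\sim(3J_\infty^2t)^{1/3}$.

**Theorem 6 (Self-similar limit shape).** *Let $p<1/(i+1)$ and $\delta\in(0,1)$. Then*
$$
a_jc_j\sim n(\tau)\bigl(1-(j/s)^{1-p}\bigr)^{-\theta}\quad\text{uniformly in }i<j\le(1-\delta)s,
$$
*and $\sum_{j>(1+\delta)s}c_j=o(1/s)$. Consequently, uniformly on compact subsets of $(0,1)\cup(1,\infty)$,*
$$
\frac{s\,c_{\lfloor xs\rfloor}}N\;\longrightarrow\;f(x)=(1-\theta)(1-p)\,x^{-p}\,(1-x^{1-p})^{-\theta}\,\mathbf 1_{x<1}.
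$$

The profile $f$ has integral one. Its singularity at $x=1$ records the early period, when nucleation was fastest.

### 3.3 Saturation

At $p=1/(i+1)$, the singularity ceases to be integrable and the early islands dominate.

**Theorem 7 (Concentration and the saturation criterion).** *Let $1/(i+1)\le p<1$. Then $sN\sim J_\infty t$ and $c_1\sim J_\infty/(a_sN)$. For every $\delta>0$,*
$$\frac1N\sum_{j>i:\ |j/s-1|>\delta}c_j\to0 .$$
*If $\sum_ja_j^{-(i+1)}<\infty$, then $N\to N_\infty\in(0,\infty)$. Otherwise*
$$N^{i+1}\sim(i+1)\,\nu\sum_{j\le s}a_j^{-(i+1)}.$$

Together with Theorem 5, this shows for every $p<1$ that the island density is bounded if and only if $\sum_ja_j^{-(i+1)}<\infty$. At the boundary $a_j\sim aj^{1/(i+1)}$, it gives $N\sim a^{-1}((i+1)\nu\log t)^{1/(i+1)}$.

Droplets with $a_j=j^{1/3}$ show all three behaviours. Their density grows like $t^{1/7}$ for $i=1$, grows like $(\log t)^{1/3}$ for $i=2$, and stays bounded for $i\ge3$.

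### 3.4 The front

Theorems 6 and 7 do not resolve sizes $j\sim s$, where fluctuations of the birth process matter. Let $\Phi$ be the standard normal distribution function.

**Theorem 8 (Shape of the front).**

1. *If $p<1/(i+1)$ and $j=j(t)$ satisfies $(\tau-\ell_j)/\sigma_j\to z\in\mathbb R$, then*
$$\frac{a_jc_j(\tau)}{n(\sigma_j)}\to\frac1{\sqrt{2\pi}}\int_0^\infty u^{-\theta}e^{-(u-z)^2/2}\,du .$$
2. *If $N$ is bounded and $\sum_ja_j^{-2}=\infty$, then $\sum_{l>j}c_l-N_\infty\Phi((\tau-\ell_j)/\sigma_j)\to0$ uniformly in $j>i$.*
3. *If $\sum_ja_j^{-2}<\infty$, there is a continuous distribution function $H$, depending on the solution, such that $\sum_{l>j}c_l-N_\infty H(\tau-\ell_j)\to0$ uniformly in $j>i$.*

## 4 A growing flux

A growing flux sustains nucleation at larger $p$, which allows $b>2$. Lemma 4 does not reach this range, and the feedback can then oscillate.

**Theorem 9 (Failure of self-similarity).** *Let $a_j=j^{2/3}$, $i\ge36$ and $d_2,\dots,d_i>0$. There are $\omega>0$, a positive continuous flux $J(t)\sim Ct^\omega$, and a solution of (1) such that*
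$$N\sim C'\tau^\alpha y_0(\log\tau),$$
*where $\alpha\in(0,1)$ and $y_0$ is positive, periodic and nonconstant. The rescaled distribution $N^{-1}\sum_{j>i}c_j\delta_{j/s}$ has no weak limit.*

The proof is in Appendix C. By contrast, for $i=1$ and constant rates, self-similarity persists under growing power-law fluxes [9].

## 5 Related work

**Point islands.** Da Costa, van Roessel and Wattis [10] proved self-similarity for $a_j\equiv1$ and $i=1$, including the front layer. Costin et al. [6] treated larger critical sizes with direct nucleation. Allen, Grinfeld and Sasportes [1] allowed subcritical clusters to fragment. Time-dependent fluxes are studied in [9] and convergence rates in [8]; see [7] for a survey. These works use invariant regions and centre manifolds for a finite-dimensional reduction.

**Other kinetic equations.** Ferreira, Franco and Velázquez [11] construct self-similar solutions of coagulation equations with injection. Niethammer et al. [17] study oscillations in a Becker–Döring model with injection and removal of large clusters, through a Hopf bifurcation in a limit model. Theorem 9 uses the same kind of bifurcation. It needs no removal, and its oscillations are periodic in the logarithm of the clock.

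**Sources of the method.** The order of the argument is Lian's [14]: bound masses by elapsed clock time, obtain a priori bounds on the normalizer, discard the two ends of the normalizing sum, identify its limit, and read off the shape. The clock itself and the representation (5) are classical. Lemma 4 uses Popov's multiplier [18] and the limit-equation method for Volterra equations with kernels of positive type [13].

## 6 Discussion and conclusion

We determined the long-time behaviour of the deposition equations under (2), for every critical size and all finite-mass initial data. The value $p=1/(i+1)$ separates self-similar growth from concentration. Under a constant flux, the self-similar regime lies entirely in the range where the limit equation is rigid.

**Limitations.** The compactness argument gives no convergence rate, so it does not recover the rates of [8]. We do not treat $p\ge1$ or detachment from arbitrarily large clusters. Theorem 9 is an existence result with a large critical size, and its flux is only asymptotically a power. It does not classify power-law fluxes.

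## A Notation

| Symbol | Meaning |
|---|---|
| $i$; $a_j$, $d_j$ | critical size; capture and detachment rates |
| $N$, $M$, $A$ | number, mass and total capture rate of the islands |
| $S$ | mass in clusters of size at most $i$ |
| $\tau$, $n$ | clock $\int_0^tc_1$ and nucleation rate $dN/d\tau$ |
| $Y_u$, $T_j$ | island size at clock age $u$; age on leaving size $j$ |
| $\ell_j$, $\sigma_j^2$ | mean and variance of $T_j$ |
| $s$, $k$ | front size; mean capture rate as a function of age |
| $b$, $\theta$, $\nu$ | $1/(1-p)$, $\ ib/(i+1)$, $\ a_iQ_iJ_\infty^i$ |

## B Proofs for Section 3

**Structure.** Lemmas 1 and 2 give Lemma 3. Lemma 4 is independent of them. Together the four lemmas prove Theorem 5, and the first three prove Theorem 7. The shape results then follow from (5).

**Standard facts.** Let $g$ be positive, locally bounded and regularly varying with index $\gamma$. We use the following facts from [3, §1.5], for functions and for sequences.

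- **(U)** $g(vx)/g(x)\to v^\gamma$ uniformly for $v$ in compact subsets of $(0,\infty)$. The convergence is uniform on $(0,1]$ if $\gamma>0$, and on every $[\eta,\infty)$ with $\eta>0$ if $\gamma<0$. Also $g(x)=x^{\gamma+o(1)}$.
- **(K)** If $\gamma>-1$, then $\int_0^xg\sim xg(x)/(1+\gamma)$.
- **(I)** If $\gamma>0$, the generalized inverse of $g$ has index $1/\gamma$.

Thus $\ell_j\sim bj/a_j$, $\ell_s\sim\tau$ and $a_s\sim bs/\tau$, and $s$ has index $b$. A quantity is *negligible* if it is $O(\tau^{-K})$ for every $K$.

### B.1 Moments and subcritical clusters

*Proof of (3).* Sum $g_j\dot c_j$ over $i<j\le m$ and integrate over $[0,t]$. Summation by parts leaves the boundary term $g_{m+1}\int_0^tW_m=O(m^2\int_0^tc_m)$. Since $\sum_mm\int_0^tc_m<\infty$, this term vanishes along a subsequence. The series on the right of (3) converges locally uniformly because $a_j=o(j)$, so it is continuous. ∎

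*Proof of Lemma 1.* The monomer equation can be written as
$$
\dot c_1=J-c_1A-c_1\Bigl(a_1c_1+\sum_{j\le i}a_jc_j\Bigr)+d_2c_2+\sum_{j=2}^id_jc_j .\tag{8}
$$

*Lifting.* Fix $t_0$ and write $\Delta(t)=\tau(t)-\tau(t_0)$. For $2\le j\le i$, we have $\dot c_j\ge a_{j-1}c_1c_{j-1}-(a_jc_1+d_j)c_j$. As long as $0\le t-t_0\le1$ and $\Delta(t)$ is below a fixed constant, it follows that
$$
c_j(t)\ge\kappa\Bigl(c_j(t_0)+\int_{t_0}^tc_{j-1}\,d\tau\Bigr),\qquad N(t)-N(t_0)=a_i\int_{t_0}^tc_i\,d\tau .\tag{9}
$$
The constant $\kappa$ does not depend on $t_0$.

*Boundedness.* Let $\bar J=\sup J$. Since $\dot S\le\bar J$, it suffices to show that $S(t_0+1)\le S(t_0)$ whenever $R=S(t_0)$ is large enough. Suppose this fails. By (4), $M$ increases by at most $\bar J$ on $[t_0,t_0+1]$. On this interval we therefore have $\int c_1A\le\bar J$, $\int W_i\le\bar J$ and $R/2\le S\le2R$.

The detachment terms in (8) are at least $\kappa_1(S-c_1)$ for some $\kappa_1\in(0,1]$. Integrating (8) gives
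$$
c_1(t)\ge c_1(t_0)+\tfrac12\kappa_1R\,(t-t_0)-C_1R\,\Delta(t)-\bar J,\tag{10}
$$
with $C_1$ independent of $R$ and $t_0$. Put $\varepsilon=\kappa_1/(16C_1)$. If $\Delta(t_0+1)<\varepsilon$, then (10) gives $c_1\ge\kappa_1R/8$ on the second half of the interval. For large $R$ this contradicts $\Delta(t_0+1)<\varepsilon$. Hence $\Delta(t_1)=\varepsilon$ for some $t_1\le t_0+1$.

If $c_1(t_0)\ge R/2$, then (10) gives $c_1\ge R/4$ on $[t_0,t_1]$. Otherwise $c_j(t_0)\ge R/(2i^2)$ for some $2\le j\le i$, and (9) gives $c_j\ge\kappa R$ on $[t_0,t_1]$. In both cases, iterating (9) gives $N(t_1)-N(t_0)\ge\kappa R$. For large $R$ this contradicts $\int W_i\le\bar J$.

*The clock.* Since $S$ is bounded, (4) gives $M\sim J_\infty t$ and $\dot M\le Cc_1(1+M)$. Thus $\log(1+M)\le C(1+\tau)$, so $\tau\to\infty$.

*Nucleation.* As $c_1$ is bounded, (9) applies on every interval of length at most one. On such an interval, the Cauchy–Schwarz inequality gives $\int_{t_0}^tc_1\,d\tau=\int_{t_0}^tc_1^2\,dt\ge\Delta(t)^2$. Iterating (9) yields $N(t)-N(t_0)\ge\kappa\Delta(t)^{i+1}$. Divide $[0,t]$ into $\lceil t\rceil$ such intervals and apply Jensen's inequality. ∎

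### B.2 The size of an island

*Concentration.* Let $\zeta=\max_{i<r\le m}a_r^{-1}$. By (U), $\zeta\le Cm^{-\epsilon}\ell_m$ with $\epsilon=\min(1,1-p)/3$. For $i<l\le j\le m$ and $|\lambda|\le1/(2\zeta)$,
$$\log\mathbb E\,e^{\lambda(T_{l,j}-\mathbb ET_{l,j})}\le\lambda^2\sum_{r=l}^ja_r^{-2}\le\lambda^2\zeta\ell_m .$$
Taking $\lambda=\pm\delta/(2\zeta)$ with $0<\delta\le1$ gives
$$
\Pr\bigl(|T_{l,j}-\mathbb ET_{l,j}|\ge\delta\ell_m\bigr)\le2e^{-\kappa\delta^2m^\epsilon}.\tag{11}
$$
Now $Y^l_\tau>j$ if and only if $T_{l,j}\le\tau$. Also $\mathbb ET_{l,j}=\ell_j-\ell_{l-1}$, and $\ell_{\lfloor xs\rfloor}/\tau\to x^{1-p}$. Hence (11) has two consequences.

- **(a)** For each $\delta>0$ there is $\eta>0$ such that $\Pr(|Y^l_\tau/s-1|>\delta)$ is negligible, uniformly in $l\le\eta s$.
- **(b)** For a large constant $C$, every $j\ge C(l+s)$ satisfies $\ell_l+\tau\le\ell_j/2$, and therefore $\Pr(Y^l_\tau>j)\le2e^{-\kappa j^\epsilon}$.

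*Proof of Lemma 2.* For fixed $l$, statements (a) and (b), together with (U) and $a_j\le Cj$, give $\mathbb EY^l_\tau\sim s$ and $\mathbb E\,a_{Y^l_\tau}\sim a_s$.

To sum over the initial data we need bounds uniform in $l$. By (b), $\mathbb EY^l_\tau\le C(l+s)\le Cls$. By (U) applied to $a_j/j$, we have $a_j\le Cja_s/s$ for $j\ge s/2$. Since $Y^l\ge Y$, for large $\tau$
$$
\mathbb E\,a_{Y^l_\tau}\le C\frac{a_s}s\,\mathbb EY^l_\tau+Cs\Pr(Y_\tau<s/2)\le Cl\,a_s .
$$
Sum (5) against $a_j$ and against $j$. Dominated convergence, using $\sum_llc_l(0)<\infty$, gives (6).

By Lemma 1, $N-N(0)$ is positive and nondecreasing, so $N-N(0)\ge\kappa N\ge\kappa'>0$ for large $\tau$. The upper bound on $M$ follows because $\mathbb EY_u$ increases. For the lower bound on $A$, keep only the islands born in $(0,\tau/2]$. For them, $k(\tau-u)\ge\kappa k(\tau)$ by (U). ∎

### B.3 The normalization

*Proof of Lemma 3.* For large $\tau$, Lemmas 1 and 2 give
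$$\kappa\tau^{i+1}\le Nt^i\le CNM^i\le Cs^iN^{i+1}.$$
Thus $N\ge\kappa\tau s^{-i/(i+1)}$. Since $k\sim bs/\tau$, the lower bound of Lemma 2 gives $A\ge\kappa s^{1/(i+1)}\to\infty$.

*Monomers.* By (8), $\dot c_1\le C-c_1A$, so $c_1\to0$. For $2\le j\le i$, we then have $\dot c_j=-d_jc_j+d_{j+1}c_{j+1}+o(1)$. Downward induction from $j=i$ gives $c_j\to0$. Hence $\dot c_1=J_\infty+o(1)-c_1A$.

By (2) and (3), $|\dot A|\le Cc_1(1+A)$, so $\dot A/A\to0$. The product $v=c_1A$ therefore satisfies
$$\dot v=A\bigl(J_\infty+o(1)-(1+o(1))v\bigr).$$
Since $\int^\infty A\,dt=\infty$, it follows that $v\to J_\infty$.

*Walton's relation.* Let $g>0$ be any $C^1$ function with
$$g\to0,\qquad c_1/g\to1,\qquad \dot g/g\to0 .\tag{12}$$
Here we may take $g=J_\infty/A$. For $2\le j\le i$, the ratios $v_j=c_j/g^j$ satisfy
$$
\dot v_j=a_{j-1}v_1v_{j-1}-\bigl(d_j+a_jc_1+j\dot g/g\bigr)v_j+d_{j+1}g\,v_{j+1}.
$$
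Given $v_1\to1$, this is a linear system for $(v_2,\dots,v_i)$. Its forcing converges, and its matrix converges to a triangular matrix with diagonal entries $-d_j<0$. The solution therefore converges to the equilibrium $v_j=Q_j$ of the limiting system. Finally, $n=a_ic_i\sim\nu A^{-i}$. ∎

### B.4 Rigidity

*Strategy.* For $\beta\le1$, the kernel is a positive combination of exponentials, which provides an energy. For $1<\beta\le2$, one derivative reduces the equation to that case.

*Proof of Lemma 4.* As the convolution of an integrable and a bounded function, $y$ is uniformly continuous. Put $\phi=1-y^{-i}$. Then $(y-1)\phi\ge0$, with equality only where $y=1$.

If $\beta\le1$, set $\varepsilon=0$ and $\tilde\mu=\mu_{\alpha,\beta}$. If $\beta>1$, set $\varepsilon=1/\alpha$ and $\tilde\mu=\mu_{\alpha+1,\beta-1}$. In the second case $\mu_{\alpha,\beta}\in W^{1,1}(\mathbb R)$, and differentiation gives $\mu_{\alpha,\beta}+\varepsilon\mu_{\alpha,\beta}'=\tilde\mu$. In both cases
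$$
y-1+\varepsilon y'=-\tilde\mu*\phi ,\tag{13}
$$
where the derivative term is absent if $\varepsilon=0$.

The second parameter of $\tilde\mu$ lies in $(0,1]$. The binomial series therefore gives
$$\tilde\mu(x)=\sum_{r\ge0}w_re^{-\lambda_rx}\quad(x>0),\qquad w_r\ge0,\quad\lambda_r\ge\alpha,\quad\sum_rw_r/\lambda_r=1.$$
Let $z_r(x)=\int_0^\infty e^{-\lambda_ru}\phi(x-u)\,du$. Then $z_r'+\lambda_rz_r=\phi$ and $|z_r|\le\|\phi\|_\infty/\lambda_r$. The series $\tilde\mu*\phi=\sum_rw_rz_r$ converges uniformly. Define
$$
\mathcal E(x)=\frac12\sum_rw_rz_r(x)^2+\varepsilon\int_1^{y(x)}(1-v^{-i})\,dv .
$$
This function is nonnegative and bounded. Multiply (13) by $\phi$ and use $\phi z_r\ge z_rz_r'$. For $x_0<x_1$, we obtain
$$
\mathcal E(x_1)+\int_{x_0}^{x_1}(y-1)\phi\;\le\;\mathcal E(x_0).\tag{14}
$$
Thus $(y-1)\phi$ is integrable on $\mathbb R$, and uniform continuity gives $y(x)\to1$ as $x\to-\infty$. By dominated convergence, $\mathcal E(x_0)\to0$ as $x_0\to-\infty$. Then (14) forces $(y-1)\phi\equiv0$. ∎

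### B.5 Proof of Theorem 5

Set
$$A_*=(\nu\,\mathsf B\,\tau k)^{1/(i+1)},\qquad n_*=\nu A_*^{-i},\qquad\text{so that}\qquad A_*=\mathsf B\,\tau k\,n_* .$$
The functions $k$, $A_*$ and $n_*$ have indices $b-1$, $b/(i+1)$ and $-\theta$. Since $\theta<1$, we have $\tau n_*\to\infty$, and hence $k=o(A_*)$.

*The two ends.* Lemma 3 gives $A\ge\kappa A_*$, so $n\le Cn_*$ for large $\tau$. Also $n$ is bounded. For $0<\delta\le1/2$, (U) and (K) give
$$
\limsup_{\tau\to\infty}\frac1{A_*(\tau)}\Bigl(\int_0^{\delta\tau}+\int_{(1-\delta)\tau}^\tau\Bigr)k(\tau-u)\,n(u)\,du\le C(\delta^{1-\theta}+\delta^b),\tag{15}
$$
with $C$ independent of $\delta$. Taking $\delta=1/2$ and using (6) shows that $A\le CA_*$. Thus $y(x)=A(e^x)/A_*(e^x)$ lies in $[\kappa,C]$ for $x\ge x_0$, for some $x_0$. Redefine $y=1$ for $x<x_0$.

*The middle.* By (7) and (U), uniformly for $v\in[\delta,1-\delta]$,
$$
\frac{\tau\,k((1-v)\tau)\,n(v\tau)}{A_*(\tau)}=\frac{(1-v)^{b-1}v^{-\theta}}{\mathsf B}\;y(\log\tau+\log v)^{-i}\,(1+o(1)).
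$$
Insert this into (6), use (15), and let $\delta\to0$. The substitution $v=e^{-u}$ gives
$$y(x)=(\mu_{1-\theta,b}*y^{-i})(x)+o(1)\qquad(x\to\infty).$$

*The limit.* The convolution is bounded and uniformly continuous. For any $x_m\to\infty$, a subsequence of $y(x_m+\cdot)$ therefore converges locally uniformly to a continuous function. By dominated convergence, that function satisfies the equation of Lemma 4, with $\beta=b<2$. It equals one, so $A\sim A_*$ and $n\sim n_*$.

The first two formulas follow from $\tau k\sim bs$ and (7). By (K), $N\sim\tau n_*/(1-\theta)$, which gives the third. Finally, $dM/d\tau=A+(i+1)n\sim A$, so (K) gives $M\sim\tau A/(1+b/(i+1))$. Substituting $\tau\sim bs/a_s$ and $M\sim J_\infty t$ gives the fourth. ∎

### B.6 Proof of Theorem 6

The density of $T_{l,j}$ is $g_{l,j}(u)=a_j\Pr(Y^l_u=j)$. Hence (5) becomes
$$
a_jc_j(\tau)=\sum_{l=i+1}^jc_l(0)\,g_{l,j}(\tau)+\mathbb E\bigl[n(\tau-T_j);\,T_j\le\tau\bigr].\tag{16}
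$$

*Behind the front.* Let $i<j\le(1-\delta)s$. By (U), $\ell_j/\tau-(j/s)^{1-p}\to0$ uniformly. By (11) with $m=s$, for each $\eta>0$ the event $|T_j-\ell_j|>\eta\tau$ has uniformly negligible probability. The first term of (16) is at most $N(0)a_j\Pr(T_j>\tau)$, so it is negligible.

For the second term, $n$ is bounded and has index $-\theta$. Moreover $1-(j/s)^{1-p}$ is bounded away from zero. Applying (U) on the event $|T_j-\ell_j|\le\eta\tau$, and then letting $\eta\to0$, proves the first claim.

*Beyond the front.* Choose $\eta$ as in (a). Since $N=O(\tau)$, islands nucleated after time zero or starting from sizes $l\le\eta s$ contribute negligibly to $\sum_{j>(1+\delta)s}c_j$. The remaining islands have total density $\sum_{l>\eta s}c_l(0)$, which is $o(1/s)$ because the initial mass is finite.

The formula for $f$ follows from $n\sim(1-\theta)N/\tau$, $\ s/\tau\sim(1-p)a_s$ and $a_{\lfloor xs\rfloor}\sim x^pa_s$. ∎

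### B.7 Proof of Theorem 7

Here $k$ has positive index, so $\sup_{u\le\tau}k(u)\sim k(\tau)$ by (U). Then (6) gives $A\le CkN$, and (7) gives $N^in\ge\kappa k^{-i}$. Integrating, we obtain for large $\tau$
$$N^{i+1}\ge\kappa I,\qquad I(\tau)=\int_0^\tau k^{-i}.$$
Since $i(b-1)\ge1$, Fatou's lemma gives
$$
\frac{I(\tau/2)}{\tau k(\tau)^{-i}}=\int_0^{1/2}\Bigl(\frac{k(v\tau)}{k(\tau)}\Bigr)^{-i}dv\to\infty .
$$
The lower bound of Lemma 2 now yields
$$
\frac{\tau n(\tau)}{N(\tau)}\le\frac{C\tau k(\tau)^{-i}}{N(\tau/2)^{i+1}}\le\frac{C\tau k(\tau)^{-i}}{I(\tau/2)}\to0 .
$$
Thus $N(\eta\tau)\sim N(\tau)$ for every $\eta\in(0,1)$. All but a vanishing fraction of the islands have clock age in $[(1-\eta)\tau,\tau]$. Letting $\eta\to0$ in (6) gives $A\sim kN$ and $M\sim sN$. Statement (a) gives the concentration of sizes.

By (7), $d(N^{i+1})/d\tau\sim(i+1)\nu\,a_s^{-i}$. The function $s$ equals $j$ on an interval of length $1/a_j$, so
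$$\int_0^\tau a_{s(u)}^{-i}\,du=\sum_{i<j\le s}a_j^{-(i+1)}+o(1).$$
Both alternatives follow. ∎

### B.8 Proof of Theorem 8

If $\sigma_j\to\infty$, then $\max_{r\le j}a_r^{-1}=o(\sigma_j)$. Indeed, the maximum is bounded for $p>0$. For $p\le0$ it is at most $j^{-p+o(1)}$, while $\sigma_j=j^{1/2-p+o(1)}$. Lyapunov's central limit theorem then shows that $(T_j-\ell_j)/\sigma_j$ is asymptotically standard normal.

*Case 1.* Here $j\to\infty$ and $p<1/2$, so $\sigma_j^2$ has positive index. Convolutions of exponential densities are log-concave. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [15, Lemma 5.5].

It follows that $g_{l,j}\le C/\sigma_j$ for $l\le j/2$. The terms of (16) with $l>j/2$ sum to $o(a_j/j)=o(1/\ell_j)$, and $\ell_j\ge\sigma_j$. So the first term of (16) is $O(1/\sigma_j)$, which is $o(n(\sigma_j))$ because $\theta<1$.

The variable $X=(\tau-T_j)/\sigma_j$ has density at most one and converges in law to $\mathcal N(z,1)$. By (U), $n(\sigma_ju)/n(\sigma_j)\to u^{-\theta}$ uniformly on $[\eta,\infty)$. After division by $n(\sigma_j)$, the range $0\le X<\eta$ contributes at most
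$$\frac{N(\eta\sigma_j)}{\sigma_jn(\sigma_j)}\to\frac{\eta^{1-\theta}}{1-\theta}.$$
Letting $\eta\to0$ proves the claim.

*Cases 2 and 3.* In both cases $N_\infty<\infty$, by Theorem 7. Let $(U,L)$ be the birth clock and starting size of a randomly chosen island, independent of the $E_r$. Its law has mass $c_l(0)/N_\infty$ at $(0,l)$, and density $n(u)/N_\infty$ on $(0,\infty)\times\{i+1\}$. By (5),
$$\sum_{l>j}c_l(\tau)=N_\infty\Pr(U+T_{L,j}\le\tau),$$
where an empty sum is zero. For $j\ge L$, we have $U+T_{L,j}=T_j+(U-T_{L-1})$.

In case 2, $(U+T_{L,j}-\ell_j)/\sigma_j$ is therefore asymptotically standard normal. In case 3, $U+T_{L,j}-\ell_j$ converges almost surely to
$$U-\ell_{L-1}+\sum_{r\ge L}(E_r-1)/a_r ,$$
which has a continuous distribution function $H$. In both cases the distribution functions converge uniformly as $j\to\infty$. For bounded $j$, both terms in the statement tend to $N_\infty$. ∎

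## C Proof of Theorem 9

*Strategy.* For $b=3$, the limit equation is a four-dimensional ODE. We find a periodic orbit, prescribe the monomer density from it, and recover the flux from the mass balance.

*Step 1: a periodic orbit.* For $\alpha\in(0,1)$, put
$$q=\frac{1-\alpha}i,\qquad \chi=\frac{\alpha+2-q}{\alpha+3}\in(0,1),\qquad P=\alpha(\alpha+1)(\alpha+2).$$
Consider the system
$$
y_0'=\alpha(\psi^i-y_0),\qquad y_l'=(\alpha+l)(y_{l-1}-y_l)\quad(l=1,2,3),\qquad \psi=y_3^{\chi}/y_2 .\tag{17}
$$
At the equilibrium $(1,1,1,1)$, its characteristic polynomial is
$$
\prod_{l=0}^3(z+\alpha+l)+iP\,(z+1+q)=(z+1)(z^3+e_1z^2+e_2z+e_3).
$$
Here $i$ is still the critical size, and
$$e_1=4\alpha+5,\qquad e_2=6\alpha^2+14\alpha+6,\qquad e_3=(i+4)P.$$
A direct computation gives
$$
e_1e_2-e_3=P\,\bigl(h(\alpha)-i-4\bigr),\qquad h(\alpha)=24+\frac{15}\alpha+\frac2{\alpha+1}-\frac3{\alpha+2}.
$$
We have $h'<0$, $h(0+)=\infty$ and $h(1)=39$. For $i\ge36$, the function $e_1e_2-e_3$ thus has a simple zero $\alpha_0\in(0,1)$. At $\alpha_0$ the eigenvalues are $-1$, $-e_1$ and the imaginary pair with $z^2=-e_2$.

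Near $\alpha_0$, the roots $z_1,\bar z_1,z_3$ of the cubic satisfy $e_1e_2-e_3=-2\operatorname{Re}z_1\,|z_1+z_3|^2$. So the pair crosses the imaginary axis with nonzero speed. Hopf's theorem [16] states that when a simple nonzero pair crosses in this way, and all other eigenvalues have negative real part, there are nonconstant periodic orbits arbitrarily near the equilibrium, at parameters arbitrarily near the crossing.

Fix such an $\alpha\in(0,1)$ and a positive periodic orbit. Its component $y_0$ is nonconstant, since otherwise (17) and periodicity would make every component constant.

*Step 2: a solution of (1).* Put $Z_l(\tau)=\tau^{\alpha+l}y_l(\log\tau)$. By (17), $Z_0'=\alpha\tau^{\alpha-1}\psi(\log\tau)^i$ and $Z_l'=(\alpha+l)Z_{l-1}$. Also $Z_l(0+)=0$. Hence $Z_l$ is a constant multiple of
$$\int_0^\tau(\tau-u)^l\,u^{\alpha-1}\psi(\log u)^i\,du .\tag{18}$$
Choose a smooth positive function $c_1$ of $\tau\ge0$ with
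$$c_1=Z_3^\chi/Z_2=\tau^{-q}\psi(\log\tau)\qquad(\tau\ge1).$$
Define $t=\int_0^\tau du/c_1(u)$, and solve the equations of (1) for $j\ge2$ with zero initial data.

Then $c_1\to0$ and $\dot c_1/c_1=dc_1/d\tau\to0$. So (12) holds with $g=c_1$, and the argument after (12) gives $c_j\sim Q_jc_1^j$ for $j\le i$. In particular $n\sim a_iQ_i\tau^{\alpha-1}\psi(\log\tau)^i$.

The derivation of (6) used only (5). Here $k(u)\sim u^2/9$ and $\mathbb EY_u\sim u^3/27$. Comparing with (18), we find that $N$, $A$ and $M$ are asymptotic to positive multiples of $Z_0$, $Z_2$ and $Z_3$.

Define $J=\dot S+\dot M$. Given the equations for $j\ge2$, this identity is equivalent to the monomer equation. We have $\dot S\to0$ and
$$\dot M\sim c_1A\sim CM^\chi .$$
Hence $J(t)\sim Ct^\omega$ with $\omega=\chi/(1-\chi)>0$. Move the origin of time to a point after which $J>0$. This shifts $t$ and $\tau$ by constants, which changes none of the asymptotics.

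*Step 3: no limit shape.* Fix $x\in(0,1)$ and put $v=1-x^{1/3}$. By (a), the fraction of islands larger than $xs$ is
$$\frac{N(v\tau)}{N(\tau)}+o(1)=v^\alpha\,\frac{y_0(\log\tau+\log v)}{y_0(\log\tau)}+o(1).$$
If the rescaled distribution converged weakly, this periodic ratio would be constant in $\tau$ for all but countably many $v$. The constant would equal one, since the logarithm of the ratio has mean zero over a period. Then $y_0$ would have a dense set of periods and so be constant, contrary to Step 1. ∎
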